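# When is a layer-wise regularisation a global one?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-differentiable neural network can be smoothed one layer at a time, by averaging each activation over additive noise. We ask whether the outcome is still an average: can the noise be taken out of all the layers and applied once, to the input of another Lipschitz function? First, we prove that this is possible for logistic noise, with constants that depend only on the layer norms and on the input dimension. Then, we prove two converses. No other non-degenerate noise makes the regularised non-decreasing 1-Lipschitz functions closed under composition, and compositions remain analytic uniformly in depth exactly when the noise has a logistic convolution factor. Finally, we consider all layer-wise smoothings, stochastic or not, of $\ell^\infty$-normalised ReLU networks with $L$ layers. The least possible product of worst-case error and worst-case curvature is $\frac18\log L$, up to an additive error of at most $\frac12$, and a logistic regularisation achieves this.

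## 1 Introduction

Deep networks often use simple, non-differentiable activations, such as the rectified linear unit (ReLU) or quantizers, because these are cheap to evaluate. Gradient-based methods, on the other hand, are best understood for smooth functions. There are two natural ways to smooth a network by noise:

- *global regularisation*, i.e., perturbing the input and averaging the output;
- *layer-wise regularisation*, i.e., averaging each layer separately and composing the results.

The first is a convolution, so it is easy to analyse but expensive to compute. The second is an ordinary network, but its analytical nature is unclear, since expectations do not commute with composition.

Leonardi and Spallanzani [1] adopt the layer-wise approach in place of the global one. They bound its error by a sum with one term per layer, and deduce an annealing schedule in which the noise is proportional to $1/L$. Their estimate sees the noise only through a first moment, and their illustrations use both Gaussian and logistic laws. Later experiments on quantized networks found the choice of law to have little effect on accuracy [2]. We ask whether the two approaches are really different:

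*For which noises is a layer-wise regularisation also a global regularisation of some function?*

The closest results that we know are the following. Dombrowski et al. [3, Theorem 2] identify softplus smoothing with logistic input noise for a single ReLU neuron, and report only an empirical resemblance for deeper networks. Gulcehre et al. [4] compose "noisy mollifiers", in a generalised sense that does not require a convolution. Mensch and Blondel [5, Proposition 2] show that entropy is the only separable penalty for which the local and global smoothings of a dynamic program agree. Their argument rests on associativity, which we shall also use. In our problem, however, the function being smoothed is unknown, so associativity has to be derived.

Quantitative results are also available. Longo et al. [6] propagate complex strips through a network and give sufficient conditions for depth-independent holomorphy. We use the same mechanism and obtain a necessary and sufficient condition on the activations. The curvature recursion of [7] adds one term per layer, as does the error estimate of [1]. For layers of unit norm, the two together bound the product of error and curvature by $O(L^2)$. We show that the optimal order is $\log L$ and find the constant. For the related problem of smoothing the maximum of $d$ numbers, the bounds of [8] place the coefficient of $\log d$ between $0.407$ and $0.5$.

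The material is arranged in four sections.

- Section 2 fixes the notation.
- In Section 3 we prove Theorem 3.3, which moves logistic noise from the layers to the input. By Corollary 3.4, along any line a regularised normalised network equals a single regularised neuron plus a linear term.
- In Section 4 we prove the two converses, Theorems 4.1 and 4.2. Example 2 shows that depth can erase Gaussian noise completely.
- In Section 5 we prove Theorem 5.1, which determines the optimal trade-off between error and curvature. Remark 4 deduces an annealing schedule in which $1/L$ is replaced by $1/\log(L+1)$.

## 2 Notation and definitions

### 2.1 Feedforward networks

Let $\mathcal A$ be the set of non-decreasing 1-Lipschitz functions on $\mathbb R$, which we call **activations**. It contains the identity and the ReLU $\rho(s)=\max\{s,0\}$. A **network** is a map $\Phi=\varphi^L\circ\dots\circ\varphi^1$, where
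$$\varphi^\ell:\mathbb R^{n_{\ell-1}}\to\mathbb R^{n_\ell},\qquad \varphi^\ell(x)=\boldsymbol\sigma^\ell(xW^\ell+b^\ell).$$
Vectors are rows, and $\boldsymbol\sigma^\ell$ applies an activation to each component, not necessarily the same one.

Fix $p\in[1,\infty]$, and let $C_\ell>0$ satisfy $\|xW^\ell\|_p\le C_\ell\|x\|_p$ for all $x$. As is standard, the same inequality then holds for complex vectors. The network is **normalised** if we can take $p=\infty$ and every $C_\ell=1$. This means that the absolute values of the weights entering each neuron sum to at most one.

### 2.2 Layer-wise and global regularisation

A **noise** is the law $\mu$ of an integrable random variable $\xi$ with mean zero. The **global regularisation** of a Lipschitz map $G$ on $\mathbb R^n$ is
$$(G*\mu)(x)=\mathbb E\,G(x_1-\xi_1,\dots,x_n-\xi_n),$$
where the $\xi_j$ are independent with law $\mu$. We set $\mathcal A_\mu=\{\sigma*\mu:\sigma\in\mathcal A\}$, and write $\bar\sigma=\sigma*\mu$ when the noise is understood. The right derivative of $\bar\rho$ is the distribution function of $\mu$.

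Given noises $\mu_1,\dots,\mu_L$, the **layer-wise regularisation** $\overline\Phi$ is obtained by replacing each activation $\sigma$ of layer $\ell$ with $\sigma*\mu_\ell$. It is the composition of expected layer maps considered in [1], with random biases.

### 2.3 Logistic noise

Set
$$F(t)=\frac1{1+e^{-t}},\qquad k(t)=F'(t)=\frac1{4\cosh^2(t/2)}.$$
The **logistic noise** $\kappa_\lambda$ of scale $\lambda>0$ has distribution function $F(t/\lambda)$. It turns the ReLU into the softplus $\lambda\log(1+e^{s/\lambda})$. We write $S_r=\{z\in\mathbb C:|\operatorname{Im}z|<r\}$.

## 3 Logistic noise can be moved to the input

We first describe logistic regularisation through imaginary parts. This description passes through the layers, because weights and biases are real.

**Lemma 3.1.** *Let $\sigma:\mathbb R\to\mathbb R$ be Lipschitz, with $\alpha\le\sigma'\le\beta$ almost everywhere. Then $\bar\sigma=\sigma*\kappa_\lambda$ extends holomorphically to $S_{\pi\lambda}$, and:*

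*(i) $\operatorname{Im}\bar\sigma(z)=d(z)\operatorname{Im}z$ for some $d(z)\in[\alpha,\beta]$;*

*(ii) if $\sigma\in\mathcal A$, then $|\bar\sigma'|\le1$ on $S_{\pi\lambda/2}$.*

*Proof.* By scaling, assume $\lambda=1$. The function $k$ is holomorphic on $S_\pi$ and decays exponentially, uniformly on smaller strips. Hence $\int\sigma(u)k(z-u)\,du$ is the required extension, and
$$\bar\sigma'(x+iy)=\int_{\mathbb R}\sigma'(x-t)\,k(t+iy)\,dt.\tag{1}$$
Integrating the real part of (1) from $0$ to $y$ gives
$$\operatorname{Im}\bar\sigma(x+iy)=\int_{\mathbb R}\sigma'(x-t)\operatorname{Im}F(t+iy)\,dt=\int_{\mathbb R}\sigma'(x-t)\frac{\sin y}{2(\cosh t+\cos y)}\,dt.$$
The last kernel has the sign of $y$. Its integral is $y$, as one sees by taking $\sigma$ to be the identity. This proves (i).

Now fix $|y|<\pi/2$. The function
$$t\mapsto\arg k(t+iy)=-2\arctan\big(\tanh(t/2)\tan(y/2)\big)$$
is monotone, and its range has length less than $\pi$. Thus, for each real $\theta$, the set $I$ of those $t$ for which $\operatorname{Re}(e^{i\theta}k(t+iy))>0$ is empty, a half-line, or $\mathbb R$. Since $0\le\sigma'\le1$, formula (1) yields
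$$\operatorname{Re}\big(e^{i\theta}\bar\sigma'(x+iy)\big)\le\Big|\int_Ik(t+iy)\,dt\Big|.$$
The integral equals $0$, $1$, or $F(w)$ for some $w\in S_{\pi/2}$. We have $|F(w)|\le1$ because $\operatorname{Re}e^{-w}>0$, and (ii) follows. ∎

The next lemma says that averaging in the imaginary direction undoes logistic noise. For polynomials, this identity is familiar from the moment representation of the Bernoulli polynomials.

**Lemma 3.2.** *Let $h:S_R^n\to\mathbb C^m$ be holomorphic and real on $\mathbb R^n$, with bounded imaginary part. For $0<r<R$, let $h_r(x)$ be the mean of $h(x+iy)$ over $y\in[-r,r]^n$. Then $h_r$ is real on $\mathbb R^n$, and*
$$h=h_r*\kappa_{r/\pi},\qquad \partial_jh_r(x)=\frac1r\,\operatorname*{mean}_{y\in[-r,r]^n,\ y_j=r}\operatorname{Im}h(x+iy).\tag{2}$$
*If the maps $h_r$ have a common Lipschitz constant, then along a sequence $r\uparrow R$ they converge locally uniformly to a map $G$ with $h=G*\kappa_{R/\pi}$.*

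*Proof.* The symmetry $h(\bar z)=\overline{h(z)}$ shows that $h_r$ is real. Together with integration in $y_j$, it also gives the formula for $\partial_jh_r$. By the gradient estimate for bounded harmonic functions, $h$ has bounded first derivatives on smaller polystrips, so it grows at most linearly there.

Suppose first that $n=1$, and rescale so that $r=\pi$. If $H'=h$, then
$$h_\pi(x)=\frac{H(x+i\pi)-H(x-i\pi)}{2\pi i}.$$
Integrate $H(x+z)/(4\sinh^2(z/2))$ over the boundaries of rectangles exhausting $S_\pi$. The only pole is $z=0$, with residue $h(x)$, and the contribution of the vertical sides tends to zero. Since $1/(4\sinh^2(z/2))=-k(t)$ for $z=t\pm i\pi$, we obtain
$$h(x)=\int_{\mathbb R}h_\pi(x+t)k(t)\,dt.$$
This computation uses only holomorphy and linear growth. For general $n$ we can therefore apply it to one variable at a time, and (2) follows by Fubini's theorem.

If the $h_r$ have a common Lipschitz constant, then (2) shows that $h_r(0)-h(0)$ is bounded. The last assertion follows from the Arzelà–Ascoli theorem and dominated convergence. ∎

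For a function $\tau:\mathbb R\to\mathbb R$, the two lemmas give the criterion
$$\tau\in\mathcal A_{\kappa_\lambda}\iff\tau\text{ extends holomorphically to }S_{\pi\lambda}\text{ with }0\le\frac{\operatorname{Im}\tau(z)}{\operatorname{Im}z}\le1\text{ for }z\notin\mathbb R.\tag{3}$$
In exponential coordinates, (3) is the classical exponential representation of complete Bernstein functions, a class known to be closed under composition [9, Chapters 6–7]. The following theorem allows several inputs, arbitrary widths and weights of either sign.

**Theorem 3.3 (Global representation).** *Let $\overline\Phi$ be the layer-wise regularisation of a network by the noises $\kappa_{\lambda_1},\dots,\kappa_{\lambda_L}$. Set*
$$\Lambda=C_1\cdots C_L,\qquad\lambda_*=n_0^{-1/p}\min_{1\le\ell\le L}\frac{\lambda_\ell}{C_1\cdots C_\ell}.$$
*Then there are Lipschitz maps $G,\widetilde G:\mathbb R^{n_0}\to\mathbb R^{n_L}$ such that*
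$$\overline\Phi=G*\kappa_{\lambda_*}=\widetilde G*\kappa_{\lambda_*/2}.$$
*They satisfy $\|\partial_jG\|_p\le n_0^{1/p}\Lambda$ almost everywhere for each $j$, and $\|\widetilde G(x)-\widetilde G(x')\|_p\le\Lambda\|x-x'\|_p$ for all $x,x'$.*

For a normalised network with a common scale $\lambda$, we have $\lambda_*=\lambda$. The whole noise then moves to the input of a map that is 1-Lipschitz in each variable. Noise of half the scale moves to the input of a non-expansive map. Neither statement depends on the depth, the widths or the dimension.

*Proof.* *Step 1.* Let $z\in S_{\pi\lambda_*}^{n_0}$. By Lemma 3.1(i), a regularised activation does not increase the modulus of the imaginary part. By induction, the pre-activation $s^\ell$ of layer $\ell$ is well defined, is holomorphic in $z$, and satisfies
$$\|\operatorname{Im}s^\ell\|_\infty\le\|\operatorname{Im}s^\ell\|_p\le C_1\cdots C_\ell\,\|\operatorname{Im}z\|_p<\pi\lambda_\ell.\tag{4}$$
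Thus $\overline\Phi$ extends holomorphically to $S_{\pi\lambda_*}^{n_0}$, and
$$\operatorname{Im}\overline\Phi(z)=(\operatorname{Im}z)\,W^1D^1\cdots W^LD^L,\tag{5}$$
where the $D^\ell=D^\ell(z)$ are diagonal matrices with entries in $[0,1]$.

*Step 2.* Apply Lemma 3.2 to $h=\overline\Phi$ with $R=\pi\lambda_*$. By (2) and (5), $\|\partial_jh_r\|_p\le n_0^{1/p}\Lambda$ for every $r<R$. The limit provided by the lemma is $G$.

*Step 3.* On $S_{\pi\lambda_*/2}^{n_0}$, the bound in (4) improves to $\pi\lambda_\ell/2$. By Lemma 3.1(ii) and the chain rule, the complex Jacobian of $\overline\Phi$ has operator norm at most $\Lambda$ there. Hence $h_r$ is $\Lambda$-Lipschitz for $r<\pi\lambda_*/2$. Lemma 3.2 with $R=\pi\lambda_*/2$ gives $\widetilde G$. ∎

**Corollary 3.4 (Collapse to one neuron).** *Let $\Phi$ be normalised, and use $\kappa_\lambda$ in every layer. Let $\psi(t)$ be a component of $\overline\Phi(x+tv)$, where $\|v\|_\infty\le1$. Then there are $\sigma\in\mathcal A$ and $a\in[0,1]$ such that*
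$$\psi(t)=(\sigma*\kappa_\lambda)(t)-at.$$
*In particular, $|\psi''|\le1/(4\lambda)$.*

*Proof.* Call an interval *short* if it contains $0$ and has length at most $1$. Each $v_j$ lies in a short interval. If the $I_j$ are short and $\sum_j|w_j|\le1$, then $\sum_jw_jI_j$ is short. Multiplication by a number in $[0,1]$ maps a short interval into itself. (A related restriction on the slopes of ReLU networks appears in [10].)

Consequently, each component of $vW^1D^1\cdots W^LD^L$ lies in an interval $[-a,1-a]$, with $a\in[0,1]$ independent of the $D^\ell$. By (5), the function $\psi(t)+at$ satisfies the criterion (3). Finally, $0\le\sigma'\le1$ gives $\lambda|\psi''|\le\int(k')_+=\int(k')_-=1/4$. ∎

**Example 1.** The map $G$ need not be the original network. The $L$-fold composition of $\rho$ is $\rho$ itself, whereas
$$\overline\Phi(x)=\lambda\log(L+e^{x/\lambda}),\qquad G(x)=\max\{x,\lambda\log L\}.$$

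*Remark 1.* The scale $\lambda_*$ cannot be increased in general. Take one ReLU neuron with zero bias and all weights equal to $n_0^{1/p-1}$, so that $C_1=1$. Then $\overline\Phi(t,\dots,t)$ is singular at $t=i\pi\lambda_*$. On the other hand, $G*\kappa_\lambda$ is holomorphic on $S_{\pi\lambda}^{n_0}$ for every Lipschitz $G$.

*Remark 2.* Consider a stair quantizer whose jumps are at most $h$ and whose thresholds are at least $h$ apart. Uniform noise on $[-h/2,h/2]$ turns it into an element of $\mathcal A$. Theorem 3.3 therefore also applies to quantized networks regularised by the sum of this uniform noise and an independent logistic one.

## 4 Characterising the noises that survive composition

### 4.1 Preserving the whole noise

We now show that no other noise behaves in this way, even for two consecutive neurons.

**Theorem 4.1 (Rigidity).** *Let $\mu$ be a noise. Then $\mathcal A_\mu$ is closed under composition if and only if $\mu=\delta_0$ or $\mu=\kappa_\lambda$ for some $\lambda>0$.*

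*Proof.* Sufficiency is trivial for $\delta_0$, and follows from (3) for $\kappa_\lambda$. Conversely, assume closure, let $\xi$ have law $\mu$, and define
$$x\oplus y=\mathbb E\max\{x-\xi,y\}=y+\bar\rho(x-y).$$
This operation is continuous and satisfies
$$x\oplus y\ge\max\{x,y\},\qquad(x+t)\oplus(y+t)=(x\oplus y)+t.$$
Moreover, $x\oplus y\to y$ as $x\to-\infty$, and $(x\oplus y)-x\to0$ as $x\to+\infty$.

*Step 1.* Fix $y$ and $z$. The function $\Psi(x)=(x\oplus y)\oplus z$ is a composition of two elements of $\mathcal A_\mu$, so $\Psi=G*\mu$ for some $G\in\mathcal A$. It satisfies $\Psi(x)\to y\oplus z$ at $-\infty$ and $\Psi(x)-x\to0$ at $+\infty$.

The function $G$ is non-decreasing, and $G(x)-x$ is non-increasing. By monotone convergence and $\mathbb E\xi=0$, the same two limits hold for $G$. Therefore $G(x)\ge\max\{x,y\oplus z\}$. Regularising this inequality gives
$$(x\oplus y)\oplus z\ge x\oplus(y\oplus z).\tag{6}$$

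*Step 2.* The map $\sigma\mapsto-\sigma(-\,\cdot\,)$ preserves $\mathcal A$ and respects composition. Hence the law of $-\xi$ also has the closure property. Its operation is
$$\mathbb E\max\{x+\xi,y\}=\mathbb E\max\{x,y-\xi\}=y\oplus x.$$
For this operation, (6) reads $z\oplus(y\oplus x)\ge(z\oplus y)\oplus x$. This is the reverse of (6), so $\oplus$ is associative.

*Step 3.* We conclude by the classical argument of Bohnenblust [11]. Let $a_n=0\oplus\dots\oplus0$, with $n$ terms. Then $a_1=0$, and
$$a_{n+1}\ge a_n,\qquad a_{mn}=a_m+a_n,\qquad a_{m+n}=a_m\oplus a_n.$$
Comparing powers of $n$ with powers of $2$, the first two relations give $a_n=\lambda\log n$ for some $\lambda\ge0$. If $\lambda=0$, then $\mathbb E\max\{-\xi,0\}=a_2=0$, so $\xi=0$ almost surely. If $\lambda>0$, the third relation gives
$$\bar\rho\big(\lambda\log(m/n)\big)=\lambda\log(1+m/n).$$
By continuity, $\bar\rho(s)=\lambda\log(1+e^{s/\lambda})$ for all $s$. Differentiating, we find $\mu=\kappa_\lambda$. ∎

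### 4.2 Preserving analyticity

One could ask only that deep compositions remain uniformly analytic. Even this forces the presence of logistic noise, whether or not the smoothing was defined stochastically.

**Definition 1 (Uniform analyticity).** Let $\mathcal T$ be a family of real functions on $\mathbb R$. A *chain* is a finite, possibly empty, composition of maps $t\mapsto\tau(t+b)$, with $\tau\in\mathcal T$ and $b\in\mathbb R$. The family is **uniformly analytic** if there are $r>0$ and $B\ge1$ such that every chain $\Psi$ extends holomorphically to $S_r$, with $|\Psi'|\le B$ there.

**Theorem 4.2 (Logistic factorisation).** *A family $\mathcal T$ is uniformly analytic if and only if there is $\lambda>0$ such that every $\tau\in\mathcal T$ equals $G_\tau*\kappa_\lambda$ for some 1-Lipschitz function $G_\tau$.*

*For a noise $\mu$, the family $\mathcal A_\mu$ is uniformly analytic if and only if $\mu=\nu*\kappa_\lambda$ for some probability measure $\nu$ and some $\lambda>0$.*

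*Proof.* *Step 1.* Suppose that every $\tau$ has the stated form. By Lemma 3.1(i), every chain maps $S_{\pi\lambda}$ holomorphically into itself. The gradient estimate for harmonic functions then bounds its derivative on $S_{\pi\lambda/2}$ by an absolute constant. If $\mu=\nu*\kappa_\lambda$, this applies to $\mathcal A_\mu$, because $\sigma*\mu=(\sigma*\nu)*\kappa_\lambda$.

*Step 2.* Suppose that $\mathcal T$ is uniformly analytic. Set $y_0=r/(2B)$ and
$$Y=\sup\{|\operatorname{Im}\Psi(z)|:\ \Psi\text{ a chain},\ z\in S_{y_0}\}.$$
Then $y_0\le Y\le r/2$. Let $w\in S_Y$. For each chain, $\operatorname{Im}\Psi(S_{y_0})$ is a symmetric interval. Hence $w=\Psi(z)+b$ for some chain $\Psi$, some $z\in S_{y_0}$ and some real $b$.

For $\tau\in\mathcal T$, the function $\tau(\Psi+b)$ is again a chain. Since $\Psi(S_{y_0})\subset S_r$, its extension to $S_{y_0}$ is the composition of the extensions. It follows that $|\operatorname{Im}\tau(w)|\le Y$. By continuity,
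$$|\operatorname{Im}\tau(x+iY)|\le Y\qquad\text{for all }x\in\mathbb R.\tag{7}$$
Lemma 3.2 now gives $\tau=\tau_Y*\kappa_{Y/\pi}$, with $|\tau_Y'|\le1$.

*Step 3.* Let $\mathcal T=\mathcal A_\mu$. If $\sigma\in\mathcal A$, then also $\mathrm{id}-\sigma\in\mathcal A$. Applying (7) to both regularisations gives
$$0\le\operatorname{Im}\bar\sigma(x+iY)\le Y.$$
In particular, $N(x)=Y^{-1}\operatorname{Im}\bar\rho(x+iY)$ takes values in $[0,1]$. The choice $\sigma=\rho-\rho(\,\cdot-h)$, with $h>0$, shows that $N$ is non-decreasing. By (2), we have $\bar\rho'=N*\kappa_{Y/\pi}$. The left-hand side is the distribution function of $\mu$, so $N$ has limits $0$ and $1$. Thus $N$ is the distribution function of a law $\nu$ with $\mu=\nu*\kappa_{Y/\pi}$. ∎

*Remark 3.* A law of the form $\nu*\kappa_\lambda$ satisfies $\mathbb E e^{\xi/\lambda}=\infty$. Among the uniform, triangular, Gaussian and logistic noises compared in [2], only the last makes $\mathcal A_\mu$ uniformly analytic. The family $\{\tanh\}$ is not uniformly analytic either, since $\operatorname{Im}\tanh(iy)=\tan y>y$ for small $y>0$.

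**Example 2.** Gaussian noise produces entire activations, and yet none of it survives at large depth. Let $\xi$ be standard normal. Then $\bar\rho(s)=s+g(s)$, where $g(s)=\mathbb E(\xi-s)_+$ is positive and decreasing, and $g(s+\varepsilon)\le e^{-\varepsilon s}g(s)$ for $\varepsilon>0$. Choose $b_L$ with $Lg(b_L)=1$. Since $b_L\to\infty$, we have
$$Lg(b_L+\varepsilon)\to0,\qquad Lg(b_L-\varepsilon)\to\infty.$$
Let $\Psi_L$ be the $L$-th iterate of $x\mapsto x+g(x+b_L)$, a map which belongs to $\mathcal A_\mu$. Then
$$x\le\Psi_L(x)\le x+Lg(b_L+x),\qquad\Psi_L(x)\ge\min\{-\varepsilon,\ x+Lg(b_L-\varepsilon)\}.$$
These bounds and monotonicity imply that $\Psi_L\to\rho$ pointwise, although the noise has never been annealed.

Suppose that all the $\Psi_L$ belonged to one class $\mathcal A_\nu$. By the Arzelà–Ascoli theorem, $\rho=G*\nu$ for some $G\in\mathcal A$. As in Step 1 of Theorem 4.1, $G\ge\rho$. Hence $(\rho*\nu)(0)=0$, which forces $\nu=\delta_0$.

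## 5 Approximating ReLU networks at the least curvature

In Example 1 the noise is preserved, but the underlying function moves by $\lambda\log L$. We now show that no layer-wise method can avoid a loss of this order.

A **scheme** is a tuple $\tau=(\tau_1,\dots,\tau_L)$ of $C^1$ functions with locally Lipschitz derivatives. They need not be monotone, convex or generated by noise. For a normalised network $\Phi$ with $L$ ReLU layers, let $\Phi_\tau$ be obtained by replacing $\rho$ with $\tau_\ell$ in layer $\ell$. Define the **error** and the **curvature** of the scheme by
$$\mathcal E(\tau)=\sup_{\Phi,x}\|\Phi_\tau(x)-\Phi(x)\|_\infty,\qquad\mathcal K(\tau)=\sup_\psi\operatorname{Lip}(\psi').$$
Here $\Phi$ ranges over all such networks, of any widths, and $\psi$ ranges over the components of $t\mapsto\Phi_\tau(x+tv)$ with $\|v\|_\infty\le1$. We consider only schemes for which both quantities are finite.

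Replacing each $\tau_\ell$ by $a\tau_\ell(\cdot/a)$ multiplies $\mathcal E$ by $a$ and divides $\mathcal K$ by $a$. The quantity to minimise is therefore their product. Adding noise to the argument of the ReLU always produces a **non-negative** scheme, i.e., one with every $\tau_\ell\ge0$.

**Theorem 5.1 (Optimal compositional approximation).** *For every $L\ge1$,*
$$\frac18\log L-\frac12\ \le\ \inf_\tau\mathcal E(\tau)\mathcal K(\tau)\ \le\ \frac18\log(4L),$$
$$\frac14\log L-1\ \le\ \inf_{\tau\ge0}\mathcal E(\tau)\mathcal K(\tau)\ \le\ \frac14\log(L+1).$$
*The upper bounds hold for $\tau_\ell(s)=\log(e^s+e^{-c})$, with $c=\frac12\log L$ and $c=0$ respectively. The lower bounds hold even if only networks of width one with weights $\pm1$ are considered.*

*Proof.* Step 1 proves the upper bounds. For the lower bounds, we show that bounded curvature prevents the slopes $\tau_\ell'$ from approaching $1$ faster than exponentially, apart from exceptions of bounded total size. The resulting tails force the error to accumulate.

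*Step 1.* The function $\tau_\ell(s)=\log(e^s+e^{-c})$ is the regularisation of $\max\{s,-c\}$ by $\kappa_1$. Hence $\mathcal K\le1/4$ by Corollary 3.4. If $|t-s|\le\delta$, then
$$-\max\{\delta,c\}\le\tau_\ell(t)-\rho(s)\le\log(e^\delta+e^{-c}).$$
The affine maps are non-expansive. By induction, the error after $\ell$ layers is therefore at most $\log(e^c+\ell e^{-c})$. The two choices of $c$ give the upper bounds.

*Step 2.* Now take any scheme, and consider only networks of width one with weights $\pm1$. We have $\mathcal K>0$, since no affine function lies at bounded distance from $\rho$. Rescale so that $\mathcal K=1/4$, and set
$$d_\ell(t)=\tau_\ell(t)-t,\qquad q_\ell=1-\tau_\ell'=-d_\ell'.$$
Let $E_\ell$ be the worst-case error after $\ell$ layers, so that $E_0=0$ and $E_L=\mathcal E$.

Suppose that an error $\delta$ is attained after layer $\ell-1$. By choosing the next sign and bias, we obtain
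$$E_\ell\ge|\tau_\ell(t)-\rho(t\pm\delta)|\qquad\text{for all }t\text{ and both signs}.$$
By backward induction, every $E_\ell$ is finite. Letting $|\delta|\to E_{\ell-1}$, we find
$$\tau_\ell\ge-E_\ell\ \text{ on }\mathbb R,\qquad|d_\ell(t)|\le\gamma_\ell:=E_\ell-E_{\ell-1}\ \text{ for }t\ge E_{\ell-1}.\tag{8}$$

We next claim that, for every $\eta\in(0,1)$, layer $\ell$ has a *neutral point*: a point where $\tau_\ell''$ exists, $|q_\ell|<\eta$ and $\tau_\ell''>-\eta$. Otherwise, $q_\ell'\ge\eta$ almost everywhere on $\{|q_\ell|<\eta\}$, so the truncation of $q_\ell$ to $[-\eta,\eta]$ is non-decreasing. Its limit at $+\infty$ must be $0$, because $d_\ell$ is bounded there. But then $q_\ell'\ge\eta$ almost everywhere on a half-line where $q_\ell$ is bounded, which is impossible.

*Step 3.* Call $s$ *steep* for layer $\ell$ if $\tau_\ell''(s)$ exists and
$$0<q_\ell(s)<1,\qquad\tau_\ell''(s)>q_\ell(s).$$
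Let $\beta_\ell$ be the supremum of $q_\ell$ over the steep points, or $0$ if there are none. We claim that
$$\sum_{\ell=1}^L\beta_\ell\le\log2.\tag{9}$$

Given any points $s_1,\dots,s_L$, take unit weights and choose the biases so that these are the pre-activations of $\Phi_\tau$ at input $0$. If each $\tau_\ell''(s_\ell)$ exists, then
$$\frac14\ge\Phi_\tau''(0)=\sum_\ell\tau_\ell''(s_\ell)\prod_{j<\ell}\tau_j'(s_j)^2\prod_{j>\ell}\tau_j'(s_j).\tag{10}$$

If (9) fails, there are steep points in distinct layers whose values of $q_\ell$ sum to more than $\log2$. The product of their slopes $1-q_\ell$ is then less than $1/2$. List these points in layer order, and let $P_j$ be the product of the first $j$ slopes, with $P_0=1$. Choose $m$ such that $P_{m-1}>1/2\ge P_m$.

In (10), use the first $m$ steep points, and use neutral points in all the other layers. Each neutral term is at least $-\eta(1+\eta)^{2L}$. Letting $\eta\to0$ and then using steepness gives
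$$\begin{aligned}\frac14&>\sum_{j=1}^m(P_{j-1}-P_j)\frac{P_{j-1}P_m}{P_j}\ \ge\ (1-P_{m-1})P_m+(P_{m-1}-P_m)P_{m-1}\\&=P_{m-1}^2-P_m(2P_{m-1}-1)\ \ge\ \Big(P_{m-1}-\frac12\Big)^2+\frac14.\end{aligned}$$
This contradiction proves (9).

*Step 4.* Set $\Delta_\ell=\gamma_\ell+\beta_\ell$, and let $c_\ell\ge0$ satisfy $\tau_\ell\ge-c_\ell$. We claim that
$$\Delta_\ell\ge\exp(-E_{\ell-1}-c_\ell-3).\tag{11}$$
By (8) and the mean value theorem, there is $t\in[E_{\ell-1},E_{\ell-1}+2]$ with $q_\ell(t)\le\gamma_\ell$. If (11) fails, then $\Delta_\ell e^{t+c_\ell+1}<1$.

Let $\tilde q$ be the truncation of $q_\ell$ to $[\Delta_\ell,1]$. No point with $\Delta_\ell<q_\ell<1$ is steep, so $\tilde q'\ge-\tilde q$ almost everywhere. Since $\tilde q(t)=\Delta_\ell$, we obtain
$$\tilde q(s)\le\Delta_\ell e^{t-s}<1\qquad\text{for }-c_\ell-1\le s\le t.$$
On this interval we therefore have $q_\ell\le\tilde q$, and
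$$1\le d_\ell(-c_\ell-1)=d_\ell(t)+\int_{-c_\ell-1}^tq_\ell(s)\,ds\le\gamma_\ell+\Delta_\ell\big(e^{t+c_\ell+1}-1\big)<1.$$
This contradiction proves (11).

*Step 5.* Let $u_\ell=\Delta_1+\dots+\Delta_\ell$, with $u_0=0$. By (9), $E_\ell\le u_\ell\le E_\ell+\log2$.

For a non-negative scheme, take $c_\ell=0$. Then (11) gives
$$e^{u_\ell}-e^{u_{\ell-1}}\ge\Delta_\ell e^{u_{\ell-1}}\ge e^{-3}.$$
Summing over $\ell$, we find $\mathcal E\ge\log L-3-\log2$.

For a general scheme, (8) allows us to take $c_\ell=E_\ell$. Then
$$e^{2u_\ell}-e^{2u_{\ell-1}}=2e^{u_\ell+u_{\ell-1}}\sinh\Delta_\ell\ge2e^{-3},$$
and hence $\mathcal E\ge\frac12(\log L-3-\log2)$. Multiplying by $\mathcal K=1/4$ proves both lower bounds. ∎

*Remark 4.* Consider a ReLU network with $p=\infty$ and constants $C_\ell\ge1$. Use logistic noises with the scales
$$\lambda_\ell=\frac{\varepsilon}{C_{\ell+1}\cdots C_L\,\log(L+1)}.$$
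Dividing the $\ell$-th representation by $C_1\cdots C_\ell$ gives a normalised network with the common scale $\varepsilon/(\Lambda\log(L+1))$. By Step 1, every representation of the original network is then approximated within $\varepsilon$. The schedule of [1, Remark 3] has $L$ in place of $\log(L+1)$.

*Remark 5.* For a normalised network of width one, the global regularisation $\Phi*\kappa_1$ has error at most $\mathbb E|\xi|=2\log2$ and curvature at most $1/4$, at every depth. The logarithm in Theorem 5.1 is thus due to working layer by layer.

## 6 Conclusions

Whether layer-wise regularisation differs in kind from global regularisation depends on the law of the noise.

1. Theorem 3.3 shows that logistic noise can be gathered from all the layers and applied once to the input. For normalised networks, nothing deteriorates with depth or width.
2. Theorems 4.1 and 4.2 show that closure under composition characterises the logistic law, and that uniform analyticity characterises the laws with a logistic factor. Gaussian noise, by contrast, can disappear entirely.
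3. Theorem 5.1 determines the cost of layer-wise smoothing up to an additive constant. It is $\frac14\log L$ for non-negative schemes and $\frac18\log L$ in general, and logistic regularisations achieve both values.

These results concern the dependence of a network on its input, and the constants in Theorem 5.1 refer to the $\ell^\infty$ normalisation. When $n_0\ge2$, we do not know whether the scale $\lambda_*/2$ in Theorem 3.3 can be increased while keeping the Lipschitz constant $\Lambda$.

## References

[1] G. P. Leonardi and M. Spallanzani. Analytical aspects of non-differentiable neural networks. arXiv:2011.01858, 2020.

[2] M. Spallanzani, G. P. Leonardi and L. Benini. Training quantised neural networks with STE variants: the additive noise annealing algorithm. CVPR, 2022. arXiv:2203.11323.

[3] A.-K. Dombrowski, M. Alber, C. J. Anders, M. Ackermann, K.-R. Müller and P. Kessel. Explanations can be manipulated and geometry is to blame. NeurIPS, 2019. arXiv:1906.07983.

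[4] C. Gulcehre, M. Moczulski, F. Visin and Y. Bengio. Mollifying networks. arXiv:1608.04980, 2016.

[5] A. Mensch and M. Blondel. Differentiable dynamic programming for structured prediction and attention. ICML, 2018. arXiv:1802.03676.

[6] M. Longo, S. Mishra, T. K. Rusch and Ch. Schwab. Higher-order quasi-Monte Carlo training of deep neural networks. arXiv:2009.02713, 2020.

[7] T. Entesari, S. Sharifi and M. Fazlyab. Compositional curvature bounds for deep neural networks. ICML, 2024. arXiv:2406.05119.

[8] T. Samakhoana and B. Grimmer. An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825, 2025.

[9] R. L. Schilling, R. Song and Z. Vondraček. *Bernstein Functions: Theory and Applications*, 2nd edition. De Gruyter, 2012.

[10] T. Huster, C.-Y. J. Chiang and R. Chadha. Limitations of the Lipschitz constant as a defense against adversarial examples. ECML PKDD Workshops, 2018.

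[11] F. Bohnenblust. An axiomatic characterization of $L_p$-spaces. *Duke Math. J.* 6 (1940), 627–640.
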